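# What Does One Denoiser Jacobian Determine About the Tail of Diffusion Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the class label is switched late in diffusion sampling, how much of the output is determined by the denoiser Jacobian at the switch? Recent work describes this tail as power iteration, for a fixed number of steps and with an error bound as large as the motion of the tail. We show that deterministic DDIM instead follows an explicit rational filter of the Jacobian. The error, relative to the length scale of the tail, is at most seven times the spatial oscillation of the Jacobian, whenever that oscillation is at most $1/7$. This holds for every data distribution, starting image, dimension, schedule and number of steps, and it is optimal up to an absolute constant. The filter damps the directions that power iteration would amplify. Conditional PCA still governs the change in the clean-image estimate. For smoothness assumed at the switch alone, we obtain a sharp Hölder rate, with an upper bound valid at every guidance weight.

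## 1 Introduction

Can the end of a diffusion trajectory be read from one Jacobian? The Jacobian of an exact denoiser is a scaled posterior covariance, so its eigenvectors describe the plausible completions of a noisy image (Kadkhodaie et al., 2024; Manor & Michaeli, 2024). Anonymous (2026) use this fact to explain how a late change of class can alter an object while preserving its pose.

Their main theorem concerns the last $s$ steps of DDIM (Song et al., 2021). Let $y$ be the image at the switch, $\sigma$ its noise level, $J$ the denoiser Jacobian there, and $d_0,d_1,\dots$ the increments of repeated denoising. For fixed $s$, under boundedness and regularity assumptions in space and time, they prove that the output is

$$u_s=y+\sum_{n<s}J^nd_0+O\Big(\sigma+\max_{n<s}\|d_n\|^2\Big).\tag{1.1}$$

The hidden constant can grow exponentially with $s$. Moreover, the same assumptions give $\|u_s-y\|=O(\sigma)$. Thus (1.1) does not distinguish the power series from the prediction that the image stays where it is.

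Sharper descriptions are known in two settings. For Gaussian data, the continuous and discrete dynamics can be solved exactly (Wang & Vastola, 2024; Hurault et al., 2026). For data on a fixed smooth manifold, the terminal phase has been analyzed as the noise vanishes (Wan et al., 2025; Zhang, 2026). A guidance switch calls for a different guarantee. The data are not Gaussian, the spectrum of $J$ may span many scales, and $y$ was generated under another class.

**Contributions.** We replace (1.1) by

$$\|u_s-y-\psi_s(J)d_0\|\le 7\omega\big(\|d_0\|+\max\{1,\|J\|\}\,\sigma\sqrt d\big),$$

where $\psi_s$ is explicit and $\omega\le1/7$ bounds the spatial oscillation of the Jacobian (Theorem 3.2). No rule based on the denoiser value and Jacobian at the switch can improve this by more than an absolute constant in the worst case (Proposition 3.4). On fine schedules, $\psi_s(J)$ tends to $(I+J^{1/2})^{-1}$. This shows that the power series has the wrong leading-order weights, and it yields a corrected PCA statement (Proposition 4.1).

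For exact denoisers, our error is $O(\sigma^{1+c})$, for some $c>0$, under the assumptions behind (1.1), even with classifier-free guidance (Theorem 5.1). Without guidance, it is $O(\sigma^3)$, uniformly in $s$, if their smoothness assumption holds throughout the tail (Corollary 3.3).

## 2 The Denoising Tail After a Switch

Let $X$ have the law of the target class, which may be any probability measure on $\mathbb R^d$. Let $Z\sim\mathcal N(0,I)$ be independent of $X$. Dividing the noisy image $\alpha_tX+\sigma_tZ$ by $\alpha_t$ gives $X+rZ$, with $r=\sigma_t/\alpha_t$. The exact denoiser, noise predictor and Jacobian are

$$g_r(x)=\mathbb E[X\mid X+rZ=x],\qquad f_r(x)=\frac{x-g_r(x)}r,$$

$$J_r(x)=\nabla g_r(x)=r^{-2}\operatorname{Cov}(X\mid X+rZ=x)\succeq0 .$$

They are smooth for $r>0$. Norms are Euclidean for vectors and operator norms for matrices.

Fix any image $y$ and any schedule $\sigma=r_0>r_1>\dots>r_s=0$. Put $\delta_n=r_n-r_{n+1}$ and $h_n=\delta_n/r_n$. The DDIM tail is

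$$u_0=y,\qquad u_{n+1}=u_n-\delta_nf_{r_n}(u_n).\tag{2.1}$$

Classifier-free guidance replaces $f_r$ by $(1+w)f_r-wf_r^\varphi$, where $f^\varphi_r$ is the unconditional predictor (Ho & Salimans, 2021). As in (1.1), we take $w=0$ until Section 5.

The information available at the switch is

$$m=g_\sigma(y),\qquad d_0=m-y,\qquad J=J_\sigma(y).$$

We write $\pi$ for the posterior law of $X$ at the switch, which has mean $m$ and covariance $\sigma^2J$. We also set

$$L=\max\{1,\|J\|\},\qquad \ell=\|d_0\|+L\sigma\sqrt d .$$

In the time variable of Anonymous (2026), $\sigma\sim\sqrt2e^{-t/2}$. Our rescaling leaves the output unchanged. For fixed $s$ and bounded $y$ and $J$, it changes their series by $O(\sigma^2)$.

## 3 Tail Denoising as a Spectral Filter

**The filter.** If $\pi$ were Gaussian, the Jacobian at level $r\le\sigma$ would be

$$K_r=k_r(J),\qquad k_r(\kappa)=\frac{\sigma^2\kappa}{r^2+(\sigma^2-r^2)\kappa}.$$

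Rissanen et al. (2025) use this Gaussian update to transfer covariance estimates between noise levels. Define

$$\phi_n(\kappa)=\prod_{j<n}\big(1-h_jk_{r_{j+1}}(\kappa)\big)\quad(n<s),\qquad \psi_n(\kappa)=\sum_{j<n}\frac{\delta_j}{\sigma}\phi_j(\kappa)\quad(n\le s).$$

For all $\kappa\ge0$ and $0<r<\sigma$,

$$k_r(\kappa)\le\max\{1,\kappa\},\qquad k_r(\kappa)\le\frac{\sigma^2}{\sigma^2-r^2},\qquad h_jk_{r_{j+1}}(\kappa)<1\quad(j\le s-2).\tag{3.1}$$

The last bound follows from the second and $h_j\le1-r_{j+1}/\sigma$. In particular, $0<\phi_n\le1$.

**The assumption.** Let

$$W_r=X+\frac{r^2}{\sigma^2}(y-X)+r\sqrt{1-r^2/\sigma^2}\,Z,\qquad X\sim\pi .$$

This is the state of the forward process at level $r$, conditioned on reaching $y$ at level $\sigma$. Its mean and covariance give

$$\mathbb E\|W_r-y\|^2\le\|d_0\|^2+L\sigma^2d\le\ell^2.\tag{3.2}$$

**Assumption 3.1 (Spatial oscillation).** For every $r\in[r_{s-1},\sigma]$,

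$$\sup_{\|x-y\|\le2\ell}\|J_r(x)-J_r(y)\|\le\omega,\qquad \mathbb E\|J_r(W_r)-J_r(y)\|^2\le\omega^2 .$$

Each comparison is between two points at the same noise level. The assumption requires no density, spectral gap or bound on variation in time.

**Theorem 3.2.** *Suppose Assumption 3.1 holds with $\omega\le1/7$. Then*

$$\sum_{n<s}\Big\|u_{n+1}-u_n-\frac{\delta_n}{\sigma}\phi_n(J)d_0\Big\|\le7\omega\ell ,$$

*and consequently*

$$\max_{0\le n\le s}\|u_n-y-\psi_n(J)d_0\|\le7\omega\ell .$$

*If each evaluation of $f$ in (2.1) has an error of norm at most $\varepsilon$, both bounds hold with right side $7\omega\ell+2L\sigma\varepsilon$, provided this quantity is at most $\ell$.*

The proof is in Section B. The main obstacle is that small eigenvalues are unstable: an error in $J$ can grow by a factor $\sigma^2/r^2$ in $K_r$. We show that the error subject to this growth is only quadratic in $\omega$. Its effect on the output then telescopes over any schedule.

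**Corollary 3.3.** *With exact evaluations, the following hold.*

1. *If $J_r$ is $\Lambda$-Lipschitz for every $r\in[r_{s-1},\sigma]$ and $14\Lambda\ell\le1$, the error in Theorem 3.2 is at most $14\Lambda\ell^2$.*
2. *Suppose $\pi$ has density $e^{-\Phi}$ on $\mathbb R^d$, with $A\preceq\nabla^2\Phi\preceq(1+\chi)A$ for some $A\succ0$. If $7L\chi\le1$, the error is at most $7L\chi\ell$.*

Assumption C.2 of Anonymous (2026) makes the Jacobian of the noise predictor $H$-Lipschitz at the switch. If it holds throughout the tail, then $\Lambda\le H\sigma$. For fixed $d$, bounded $H$ and $L$, and $\|d_0\|=O(\sigma)$, part 1 gives error $O(\sigma^3)=O(e^{-3t/2})$ for every $s$. Part 2 involves only the posterior at the switch, and places no restriction on the dimension or on the condition number of $A$.

**The bound is optimal.** Both terms of $\ell$ are needed, already for two steps.

**Proposition 3.4.** *Take the schedule $(1,\frac12,0)$. There is an absolute constant $\omega_0>0$ with the following property. For every $d$ and $0<\omega\le\omega_0$, there are an image $y$ and two data laws that satisfy Assumption 3.1, share the same $m$ and $J$, and have outputs at distance at least $\omega\ell/200$. The ratio $\|d_0\|/\sqrt d$ can be taken to be $O(\omega)$, or arbitrarily large.*

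Any prediction from $y$, $m$, $J$ and the schedule therefore errs by at least $\omega\ell/400$ on one of these laws. Section C.2 gives the construction.

## 4 Conditional PCA Without Power Iteration

Let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of $J$. Let $P_i$ project onto its first $i$ eigenvectors, which are the leading principal components of $\pi$.

**Proposition 4.1.** *The functions $\phi_n$ and $\psi_n$ are nonincreasing in $\kappa$. For every schedule,*

$$\frac1{1+\sqrt\kappa}\le\psi_s(\kappa)\le1,\tag{4.1}$$

*and $\psi_s(\kappa)\to1/(1+\sqrt\kappa)$ as $\max_n\delta_n/\sigma\to0$. Under the hypotheses of Theorem 3.2, with exact evaluations,*

$$\Big\|u_s-y-\sum_{n<s}J^nd_0\Big\|\ge\|Jd_0\|-7\omega\ell\qquad(s\ge2),\tag{4.2}$$

$$\|(I-P_i)(u_s-m)\|\le\frac{\sqrt{\kappa_{i+1}}}{1+\sqrt{\kappa_{i+1}}}\,\|d_0\|+7\omega\ell\qquad(i<d).\tag{4.3}$$

The proof is in Section C.1.

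**The updates move away from the leading directions.** Each factor of $\phi_n$ shrinks components with large eigenvalues more than those with small ones. Power iteration has the opposite ordering. The difference appears at leading order. For one-dimensional data $\mathcal N(0,\sigma^2)$ and $y=\sigma$, we have $\omega=0$, so our prediction is exact. By (4.2), the power series errs by at least $\sigma/4$. This is consistent with (1.1), whose $O(\sigma)$ term absorbs the discrepancy.

**The clean estimate moves along them.** Up to the error in Theorem 3.2,

$$u_s-m\approx-(I-\psi_s(J))\,d_0 .$$

These weights increase with the eigenvalue and tend to $\sqrt\kappa/(1+\sqrt\kappa)$. The detail added beyond the first clean estimate therefore favors the conditional principal components. This gives a quantitative form of the PCA picture proposed by Anonymous (2026). By (4.1), no number of steps can raise the weights above their limits.

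## 5 Guidance Under Smoothness at the Switch Alone

Assumption 3.1 refers to later noise levels. We now assume smoothness only at level $\sigma$, and allow any guidance weight. Replacing $\pi$ by $\mathcal N(m,\sigma^2J)$ gives the affine predictor

$$\hat f_r(x)=r\big(r^2I+(\sigma^2-r^2)J\big)^{-1}\big((I-J)(x-y)-d_0\big).\tag{5.1}$$

Define $\hat f_r^\varphi$ in the same way from the unconditional denoiser. Let $u_n$ be the guided DDIM trajectory, and let $\hat u_n$ be the trajectory obtained from these two affine predictors. For $w=0$, Section C.1 shows that $\hat u_n=y+\psi_n(J)d_0$.

**Theorem 5.1.** *Fix $d$, $w\ge0$, $M,\kappa>0$, $\rho\in(0,1)$, and*

$$0<\theta'<\theta:=\frac{\rho^2}{\rho^2+(1-\rho^2)\kappa}.$$

*There are $C,\eta_0>0$, depending only on these parameters, with the following property. Suppose $r_{s-1}\ge\rho\sigma$, $0<\eta\le\eta_0$, and each exact denoiser in use satisfies*

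$$\|d_0\|\le M\sigma,\qquad\|J\|\le\kappa,\qquad\|J_\sigma(x)-J_\sigma(x')\|\le\frac\eta\sigma\|x-x'\|\quad\text{for all }x,x'.$$

*Then $\max_n\|u_n-\hat u_n\|\le C\sigma\eta^{\theta'}$. For $\kappa<1$, no prediction from $y$, $m$, $J$ and the schedule attains an exponent larger than $\theta$, even when $d=1$, $s=2$ and $w=0$.*

The conditional and unconditional Jacobians need not commute. The proof is in Section D.

In the setting of (1.1), fixed $s$ and bounded time gaps keep $\rho$ away from zero. The constants $M$ and $\kappa$ are bounded, and one may take $\eta=H\sigma^2$. For exact denoisers and bounded $H$, the error therefore improves from $O(\sigma)$ to $O(\sigma^{1+2\theta'})$ without further assumptions.

## 6 Discussions

The denoiser value and Jacobian at a switch determine the DDIM tail up to the spatial oscillation of the Jacobian. The dependence is through a bounded spectral filter, and the error bound does not grow with the number of steps.

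Several limitations remain. (1) Small oscillation is a real restriction, and it can fail when separated modes compete near $y$. We have not measured it in trained networks. (2) Unlike (1.1), our results concern exact denoisers or, in Theorem 3.2, predictors close to them. Some such restriction is necessary: in a two-step tail with $r_1=\sigma/2$, shifting the last noise prediction by a unit vector moves the output by $\sigma/2$ without changing $m$ or $J$. (3) For $w>0$, our constants depend on the dimension and on $\rho$.

## 7 AI Disclosure

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## A Additional Related Work

Gaussian models supply the form of our filter. Wang & Vastola (2024) derive the square-root endpoint map, Hurault et al. (2026) analyze the discrete recursion, and Li et al. (2025) study guidance between linear denoisers. Boys et al. (2024) and Rissanen et al. (2025) use moment-matched Gaussian posteriors as approximations. We do not claim these formulas as new. Our contribution is the sharp error bound for non-Gaussian data.

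Other work concerns the end of sampling. Beyler & Bach (2025) compare half and full denoising, which correspond to the values of our limiting filter at $\kappa=1$ and $\kappa=0$. Zhang (2026) proves a sharp quadratic Wasserstein error for terminal denoising on smooth manifolds and constructs higher-order maps from several evaluations. Gao & Jiao (2026) bound local Taylor and Euler errors for arbitrary data along typical exact trajectories. Theorem 3.2 instead predicts a whole discrete tail from one prescribed image, however small the last noise level.

Several tools in the proofs are established. The covariance identity in Section B.1 comes from stochastic localization (Eldan, 2020) and was applied to diffusion sampling by Benton et al. (2024). Eldan et al. (2020) control distance to a Gaussian through fluctuations of a covariance process. Equation (B.4) is the Cole–Hopf relation between the heat and Burgers equations. Section D follows the classical use of analytic interpolation for ill-posed problems (John, 1960).

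## B Approximating the DDIM Tail by the Filter

In Sections B.1–B.4, Assumption 3.1 holds with $\omega\le1/7$, and $r\in[r_{s-1},\sigma]$. Let $\mathcal B$ and $\mathcal B_0$ be the closed balls about $y$ of radii $2\ell$ and $\ell+\|d_0\|$. A ball of radius $r\sqrt d$ centered in $\mathcal B_0$ lies in $\mathcal B$.

### B.1 Carrying the Jacobian to lower noise

**Lemma B.1.** *We have $0\preceq K_r-\mathbb EJ_r(W_r)\preceq(\omega^2\sigma^2/r^2)I$.*

*Proof.* We use the following identity (Eldan, 2020; Benton et al., 2024). If $X$ has finite fourth moment and $C_\lambda=\operatorname{Cov}(X\mid\lambda X+\sqrt\lambda Z)$, then

$$\frac{d}{d\lambda}\mathbb EC_\lambda=-\mathbb E[C_\lambda^2].$$

Apply it to $X\sim\pi$, which has Gaussian tails, with $\lambda=r^{-2}-\sigma^{-2}$. Since $\lambda X+\sqrt\lambda Z=r^{-2}W_r-\sigma^{-2}y$, Bayes' rule gives $C_\lambda=r^2J_r(W_r)$.

Put $\bar C=\mathbb EC_\lambda$ and $V=\mathbb E[(C_\lambda-\bar C)^2]$. Then $\bar C'=-\bar C^2-V$, and

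$$0\preceq V\preceq\mathbb E\big[(C_\lambda-r^2J_r(y))^2\big]\preceq\omega^2r^4I .$$

The matrix $\hat C=r^2K_r=\sigma^2J(I+\lambda\sigma^2J)^{-1}$ satisfies $\hat C'=-\hat C^2$ and equals $\bar C$ at $\lambda=0$. With $D=\hat C-\bar C$ and $S=(\hat C+\bar C)/2\succeq0$, we obtain

$$D'=-SD-DS+V,\qquad D(0)=0 .$$

Let $T(\lambda,\lambda')$ solve $\partial_\lambda T=-S(\lambda)T$ with $T(\lambda',\lambda')=I$. Then $\|T\|\le1$ for $\lambda\ge\lambda'$, and

$$D(\lambda)=\int_0^\lambda T(\lambda,\lambda')V(\lambda')T(\lambda,\lambda')^\top d\lambda' .$$

Hence $D\succeq0$ and $\|D\|\le\omega^2\int_0^\infty(\lambda'+\sigma^{-2})^{-2}d\lambda'=\omega^2\sigma^2$. Divide by $r^2$. ∎

For $x\in\mathcal B$, Assumption 3.1 gives $\|J_r(x)-\mathbb EJ_r(W_r)\|\le2\omega$. The lemma and (3.1) therefore imply

$$0\preceq J_r(x)\preceq K_r+2\omega I,\qquad\|I-J_r(x)\|\le L,\tag{B.1}$$

$$\beta(r):=\sup_{x\in\mathcal B}\|J_r(x)-K_r\|\le2\omega+\min\{\|K_r\|,\ \omega^2\sigma^2/r^2\}.\tag{B.2}$$

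**Lemma B.2.** *For every schedule, $\sum_{j\le s-2}r_{j+1}h_j\,\beta(r_{j+1})\le6\omega\sigma$.*

*Proof.* The case $\omega=0$ is immediate. Since $r_{j+1}h_j\le\delta_j$, the term $2\omega$ in (B.2) contributes at most $2\omega\sigma$.

For indices with $r_{j+1}\ge\omega\sigma$, use the second entry of the minimum. The resulting terms are $\omega^2\sigma^2(r_{j+1}^{-1}-r_j^{-1})$. They telescope to at most $\omega\sigma$.

For the remaining indices, (3.1) gives $\|K_{r_{j+1}}\|\le(1-\omega^2)^{-1}\le3/2$. The first of their weights $r_{j+1}h_j$ is at most $\omega\sigma$. The later weights are bounded by gaps $\delta_j$ whose sum is at most $\omega\sigma$. These indices contribute at most $3\omega\sigma$. ∎

### B.2 Averaging the denoiser

The time derivative of $g_r$ involves second spatial derivatives, which Assumption 3.1 does not directly bound. We remove them by averaging. Let $U$ be uniform on the centered ball of radius $\sqrt d$, and set

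$$\tilde g_r(x)=\mathbb Eg_r(x+rU),\qquad\tilde J_r(x)=\nabla\tilde g_r(x)=\mathbb EJ_r(x+rU).$$

**Lemma B.3.** *For $x\in\mathcal B_0$, we have $\|\tilde g_r(x)-g_r(x)\|\le\omega r\sqrt d$ and*

$$\Big\|\partial_r\tilde g_r(x)-\frac2r\tilde J_r(x)\big(\tilde g_r(x)-x\big)\Big\|\le4L\omega\sqrt d.\tag{B.3}$$

*Proof.* Write $A=J_r(y)$. Since $\mathbb EU=0$,

$$\tilde g_r(x)-g_r(x)=\mathbb E\int_0^1\big(J_r(x+\tau rU)-A\big)rU\,d\tau,$$

which gives the first bound.

The density $p_r$ of the noisy data satisfies $\partial_rp_r=r\Delta p_r$. Differentiating Tweedie's formula $g_r=x+r^2\nabla\log p_r$ gives

$$\partial_rg_r=r\Delta g_r+\frac2rJ_r(g_r-x).\tag{B.4}$$

Thus, with $G=g_r(x+rU)-x-rU$,

$$\partial_r\tilde g_r(x)=\mathbb E[J_r(x+rU)U]+r\,\mathbb E\Delta g_r(x+rU)+\frac2r\mathbb E[J_r(x+rU)G].$$

Subtracting $A$ shows that the first term has norm at most $\omega\sqrt d$. For the second, let $\Omega$ be uniform on the unit sphere. The divergence theorem gives

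$$r\,\mathbb E\Delta g_r(x+rU)=\sqrt d\;\mathbb E\big[(J_r(x+r\sqrt d\,\Omega)-A)\Omega\big],$$

which also has norm at most $\omega\sqrt d$. For the third,

$$\mathbb E[J_r(x+rU)G]=\tilde J_r(x)(\tilde g_r(x)-x)+\mathbb E\big[(J_r(x+rU)-A)(G-\mathbb EG)\big].$$

By (B.1), $G$ lies within $Lr\sqrt d$ of the constant $g_r(x)-x$. Hence $\mathbb E\|G-\mathbb EG\|^2\le L^2r^2d$. The three errors sum to at most $(2+2L)\omega\sqrt d\le4L\omega\sqrt d$. ∎

### B.3 One DDIM step

Set $a_n=\tilde g_{r_n}(u_n)$ and $e_n=(u_n-a_n)/r_n$. Including evaluation errors, write the update as

$$u_{n+1}=u_n-\delta_n(e_n+\nu_n).$$

If $u_n\in\mathcal B_0$, Lemma B.3 gives $\|\nu_n\|\le\bar\nu:=\omega\sqrt d+\varepsilon$.

**Lemma B.4.** *Let $n\le s-2$, and suppose $u_n,a_n,u_{n+1}\in\mathcal B_0$. There is an average $B_n$ of values of $J_{r_{n+1}}$ on $\mathcal B$ such that*

$$r_{n+1}\|e_{n+1}-(I-h_nB_n)e_n\|\le\delta_nL(4\omega\sqrt d+\bar\nu).$$

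*Proof.* For $r\in[r_{n+1},r_n]$, define

$$v(r)=a_n+\frac{r^2}{r_n}e_n,\qquad z(r)=\tilde g_r(v(r))-a_n .$$

The point $v(r)$ lies between $a_n$ and $u_n$, hence in $\mathcal B_0$. Also $z(r_n)=0$ and $v'=2(v-a_n)/r$. By (B.3),

$$z'(r)=\frac2r\tilde J_r(v(r))\,z(r)+R(r),\qquad\|R(r)\|\le4L\omega\sqrt d .$$

Since $\tilde J_r\succeq0$, the homogeneous equation is nonexpansive as $r$ decreases. Therefore $\|z(r_{n+1})\|\le4L\omega\sqrt d\,\delta_n$.

Next,

$$u_{n+1}=a_n+r_{n+1}e_n-\delta_n\nu_n,\qquad u_{n+1}-v(r_{n+1})=r_{n+1}h_ne_n-\delta_n\nu_n .$$

Let $B_n$ be the average of $\tilde J_{r_{n+1}}$ on the segment from $v(r_{n+1})$ to $u_{n+1}$. Then

$$a_{n+1}=a_n+z(r_{n+1})+B_n(r_{n+1}h_ne_n-\delta_n\nu_n).$$

Subtracting this from $u_{n+1}$ gives

$$r_{n+1}e_{n+1}=r_{n+1}(I-h_nB_n)e_n-\delta_n(I-B_n)\nu_n-z(r_{n+1}).$$

Finally, $\|I-B_n\|\le L$ by (B.1). ∎

### B.4 Summing over the schedule

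*Proof of Theorem 3.2.* Let $\Theta=7\omega\ell+2L\sigma\varepsilon\le\ell$. Define

$$\hat u_n=y+\psi_n(J)d_0,\qquad\hat e_n=-\phi_n(J)d_0/\sigma,\qquad\hat a_n=\hat u_n-r_n\hat e_n .$$

Then $\hat u_{n+1}=\hat u_n-\delta_n\hat e_n$ and $\hat e_{n+1}=(I-h_nK_{r_{n+1}})\hat e_n$. Since $\|\hat e_n\|\le\|d_0\|/\sigma$, both $\hat u_n$ and $\hat a_n$ lie within $\|d_0\|$ of $y$. Put

$$E_n=\|e_n-\hat e_n\|,\qquad Q_n=\sum_{j<n}\delta_jE_j+r_nE_n .$$

We prove by induction on $n\le s-1$ that $u_0,\dots,u_n\in\mathcal B_0$ and

$$Q_n\le\omega\sigma\sqrt d+\sum_{j<n}\Big(\frac{\|d_0\|}\sigma r_{j+1}h_j\beta(r_{j+1})+\delta_jL(4\omega\sqrt d+\bar\nu)\Big).\tag{B.5}$$

The case $n=0$ follows from Lemma B.3. Suppose the claim holds at $n$. Lemma B.2 gives

$$Q_n+\sigma\bar\nu\le6\omega\|d_0\|+(2+5L)\omega\sigma\sqrt d+(1+L)\sigma\varepsilon\le\Theta.\tag{B.6}$$

Summing the updates and using $\delta_n\le r_n$ shows that $\|a_n-\hat a_n\|$ and $\|u_{n+1}-\hat u_{n+1}\|$ are both at most $Q_n+\sigma\bar\nu\le\ell$. Hence $a_n,u_{n+1}\in\mathcal B_0$.

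If $n\le s-2$, Lemma B.4 now applies. By (3.1) and (B.1), $0\preceq h_nB_n\preceq2I$, so $\|I-h_nB_n\|\le1$. Moreover,

$$(I-h_nB_n)e_n-\hat e_{n+1}=(I-h_nB_n)(e_n-\hat e_n)-h_n(B_n-K_{r_{n+1}})\hat e_n .$$

It follows that

$$Q_{n+1}-Q_n=r_{n+1}(E_{n+1}-E_n)\le\frac{\|d_0\|}\sigma r_{n+1}h_n\beta(r_{n+1})+\delta_nL(4\omega\sqrt d+\bar\nu).$$

This completes the induction. Since $\delta_{s-1}=r_{s-1}$, the sum in the theorem is at most

$$\sum_{n<s}\delta_n(E_n+\bar\nu)=Q_{s-1}+\sigma\bar\nu\le\Theta,$$

by (B.6). The bound on the states follows from the triangle inequality. ∎

### B.5 Checking the oscillation assumption

We use the Brascamp–Lieb (1976) and Cramér–Rao inequalities in the following form. Suppose a density $e^{-\Phi}$ on $\mathbb R^d$ has Lipschitz $\nabla\Phi$, with $0\prec A_-\preceq\nabla^2\Phi\preceq A_+$ almost everywhere. Then its covariance satisfies

$$A_+^{-1}\preceq\operatorname{Cov}\preceq A_-^{-1}.\tag{B.7}$$

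*Proof of Corollary 3.3.* In part 1, (3.2) shows that $\omega=2\Lambda\ell$ is admissible.

For part 2, put $\lambda=r^{-2}-\sigma^{-2}$ and $A'=(1+\chi)A$. The posterior at $(x,r)$ has potential with Hessian $\nabla^2\Phi+\lambda I$. By (B.7), for every $x$,

$$(A'+\lambda I)^{-1}\preceq r^2J_r(x)\preceq(1+\chi)(A'+\lambda I)^{-1}.$$

At $(y,\sigma)$ this gives $A'\succeq I/(L\sigma^2)$, and hence $A'+\lambda I\succeq I/(Lr^2)$. Any two values of $J_r$ thus differ by at most $L\chi$. Apply Theorem 3.2 with $\omega=L\chi$. ∎

## C The Filter and Its Optimality

### C.1 Spectral weights

Fix $\kappa\ge0$, and write

$$q(r,r')=\sigma^2\kappa+(1-\kappa)rr',\qquad q_{ij}=q(r_i,r_j),\qquad b_n=1-(1-\kappa)\psi_n(\kappa).$$

Direct substitution gives

$$1-h_nk_{r_{n+1}}(\kappa)=\frac{r_{n+1}\,q_{n,n+1}}{r_n\,q_{n+1,n+1}}.$$

Induction from $b_0=\phi_0=1$ then yields, for $n<s$,

$$\frac{\phi_n(\kappa)}\sigma=\frac{r_nb_n}{q_{nn}},\qquad b_{n+1}=b_n\frac{q_{n,n+1}}{q_{nn}}.\tag{C.1}$$

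The first identity says that $\hat f_{r_n}(y+\psi_n(J)d_0)=-\phi_n(J)d_0/\sigma$. Thus DDIM with predictor (5.1) has states $y+\psi_n(J)d_0$.

*Proof of Proposition 4.1.* Each $k_r$ is increasing, so monotonicity and $\psi_s\le1$ follow from (3.1). Next,

$$q(r,r)q(r',r')-q(r,r')^2=\sigma^2\kappa(1-\kappa)(r-r')^2 .$$

For $\kappa<1$, (C.1) therefore gives

$$b_s\le\prod_{n<s}\sqrt{q_{n+1,n+1}/q_{nn}}=\sqrt\kappa .$$

For $\kappa>1$ the inequality reverses. In both cases $\psi_s=(1-b_s)/(1-\kappa)\ge1/(1+\sqrt\kappa)$. Continuity covers $\kappa=1$.

For $\kappa>0$, (C.1) identifies $\psi_n$ with the Euler scheme for

$$\psi'(r)=\frac{r\big((1-\kappa)\psi(r)-1\big)}{q(r,r)},\qquad\psi(\sigma)=0 .$$

This linear equation has smooth coefficients on $[0,\sigma]$ and solution

$$\psi(r)=\frac{\sigma^2-r^2}{\sigma\big(\sigma+\sqrt{q(r,r)}\big)}.$$

So $\psi_s\to\psi(0)=1/(1+\sqrt\kappa)$. For $\kappa=0$, $\psi_s=1$ exactly.

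For $s\ge2$, we have $\sum_{n<s}\kappa^n-\psi_s(\kappa)\ge\kappa$. Together with Theorem 3.2, this proves (4.2). Finally, $0\le1-\psi_s(\kappa)\le\sqrt\kappa/(1+\sqrt\kappa)$ proves (4.3). ∎

### C.2 A matching lower bound

Whenever $J\prec I$, the Gaussian data law

$$\mathcal N\big(y+(I-J)^{-1}d_0,\ \sigma^2J(I-J)^{-1}\big)\tag{C.2}$$

has denoiser value $m$ and Jacobian $J$ at the switch. Its Jacobians are constant in space, so its output is exactly $\hat u_s=y+\psi_s(J)d_0$. It serves as the second law in both of our lower bounds.

*Proof of Proposition 3.4.* Start in dimension one. Let $b=0$ or $b\ge5$, take $y=-b$, and let the data density be proportional to

$$\exp\big(-x^2/2+bx-\omega x|x|/2\big).$$

By (B.7), for $r\le1$ and every $x$,

$$\frac1{1+r^2(1+\omega)}\le J_r(x)\le\frac1{1+r^2(1-\omega)}.$$

This interval has length at most $\omega$, so Assumption 3.1 holds. Also $J<1$.

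The posterior $\pi$ is proportional to $\exp(-x^2-\omega x|x|/2)$. Its variance is a smooth even function of $\omega$, so $J=1/2+O(\omega^2)$. Integration by parts gives $m=-\omega A_0/2$, where $A_0=\mathbb E_\pi|X|$. Since $d_0=m+b$ and $\psi_2(1/2)=4/5$,

$$u_1=\frac{m-b}2,\qquad\hat u_2=\frac{4m-b}5+O\big(\omega^2(1+b)\big),$$

with an absolute implied constant.

The posterior at $(u_1,1/2)$ is proportional to $\exp(-5x^2/2+(2m-b)x-\omega x|x|/2)$. Let $A_1$ be its first absolute moment. Integration by parts gives $u_2=(2m-b-\omega A_1)/5$. Therefore

$$u_2-\hat u_2=\frac\omega5(A_0-A_1)+O\big(\omega^2(1+b)\big).$$

As $\omega\to0$, $A_0\to\mathbb E|Z|/\sqrt2\in(0.56,0.57)$. If $b=0$, then $A_1\to\mathbb E|Z|/\sqrt5<0.36$. If $b\ge5$, then $A_1\ge-u_2\ge b/5$. In both cases $|A_0-A_1|\ge(1+b)/15$ for small $\omega$, uniformly in $b$. Hence $|u_2-\hat u_2|\ge\omega(1+b)/100$ for $\omega\le\omega_0$.

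Now take $d$ independent copies. The oscillation bound is unchanged, the error is multiplied by $\sqrt d$, and $\ell\le2(1+b)\sqrt d$. Comparison with (C.2) gives the separation $\omega\ell/200$. The last claim follows from $\|d_0\|/\sqrt d=|m+b|$. ∎

## D Extrapolating From One Noise Level

We prove Theorem 5.1. Translate and rescale so that $y=0$ and $\sigma=1$. Put $\lambda_*=\rho^{-2}-1$, so that $\theta=(1+\kappa\lambda_*)^{-1}$.

### D.1 The upper bound

Choose $\kappa'>\kappa$ and $\tau\in(0,1)$ with $(1+\kappa'\lambda_*/\tau)^{-1}>\theta'$. Constants may depend on the parameters of the theorem and on the bounded sets specified below.

**Comparing generating functions.** For either denoiser, define the entire functions

$$\Gamma(z)=\mathbb E_\pi e^{z^\top X},\qquad\hat\Gamma(z)=e^{z^\top m+z^\top Jz/2}.$$

For real $a$, we have $\nabla^2\log\Gamma(a)=J_\sigma(a)$. Taylor's theorem gives

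$$|\log\Gamma(a)-\log\hat\Gamma(a)|\le\eta\|a\|^3/6.\tag{D.1}$$

Let $N=\sqrt{2\log(1/\eta)}$. Fix $a$ in a bounded set and a real unit vector $e$, and put $v=e^\top Je\le\kappa$. Consider

$$F(\zeta)=\Big(\frac{\Gamma(a+\zeta e)}{\hat\Gamma(a+\zeta e)}-1\Big)\exp\Big(-\frac{\kappa'-v}2\zeta^2+iN\sqrt{\kappa'}\,\zeta\Big)$$

on the rectangle $\zeta=\zeta_1+i\zeta_2$, with $|\zeta_1|\le\eta^{-1/3}$ and $0\le\zeta_2\le N/\sqrt{\kappa'}$. There, by (D.1),

$$|\Gamma(a+\zeta e)|\le C\hat\Gamma(a+\zeta_1e),\qquad|\hat\Gamma(a+\zeta e)|=\hat\Gamma(a+\zeta_1e)\exp(-v\zeta_2^2/2).$$

Consequently,

$$|F(\zeta)|\le C\exp\Big(-\frac{\kappa'-\kappa}2\zeta_1^2+\frac{\kappa'}2\zeta_2^2-N\sqrt{\kappa'}\,\zeta_2\Big).$$

This is at most $C\eta$ on the top and vertical sides. On the bottom side, (D.1) gives

$$|F(\zeta_1)|\le C\eta(1+|\zeta_1|)^3\exp\big(-(\kappa'-\kappa)\zeta_1^2/2\big)\le C\eta .$$

The maximum principle gives $|F|\le C\eta$ throughout. Evaluating on the imaginary axis, we obtain

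$$|(\Gamma-\hat\Gamma)(a+i\xi)|\le C\exp\Big(-\tfrac12\big(N-\sqrt{\kappa'}\|\xi\|\big)_+^2\Big)\tag{D.2}$$

for real $\xi$ with $\|\xi\|\le N/\sqrt{\kappa'}$. For larger $\xi$, the bound follows from $\Gamma(a)+\hat\Gamma(a)\le C$. Cauchy's estimate on unit discs gives (D.2) for the gradient as well, with $N$ replaced by $N_1=N-\sqrt{\kappa'}$. We take $\eta_0$ small enough that $N_1>0$.

**Passing to lower noise.** For $r\in[\rho,1]$, put $\lambda=r^{-2}-1\le\lambda_*$ and

$$S(a)=\mathbb E_\pi e^{a^\top X-\lambda\|X\|^2/2}=\mathbb E\,\Gamma(a+i\sqrt\lambda Z).$$

Define $\hat S$ likewise from $\hat\Gamma$. Bayes' rule gives $g_r(x)=(\nabla S/S)(x/r^2)$. The same expression with $\hat S$ is

$$\hat g_r(x)=m+K_r\big(x-(1-r^2)m\big)=x-r\hat f_r(x).$$

For $c,z\ge0$, Cauchy–Schwarz gives $(N_1-cz)_+^2+\tau z^2\ge N_1^2/(1+c^2/\tau)$. Take $c=\sqrt{\kappa'\lambda_*}$ and $z=\|Z\|$, and use $\mathbb Ee^{\tau\|Z\|^2/2}=(1-\tau)^{-d/2}$. Then (D.2) yields

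$$|S-\hat S|+\|\nabla S-\nabla\hat S\|\le C\exp\Big(-\frac{N_1^2}{2(1+\kappa'\lambda_*/\tau)}\Big)\le C\eta^{\theta'}$$

on bounded sets. On such sets, $\nabla\hat S$ is bounded, and Jensen's inequality bounds $\hat S$ away from zero. Thus, for each fixed $R$ and sufficiently small $\eta$,

$$\sup_{\rho\le r\le1,\ \|x\|\le R}\|g_r(x)-\hat g_r(x)\|\le C\eta^{\theta'}.\tag{D.3}$$

**Comparing trajectories.** Guided DDIM is

$$u_{n+1}=u_n+h_n\big((1+w)g_{r_n}(u_n)-wg^\varphi_{r_n}(u_n)-u_n\big).$$

By (3.1), the affine maps $\hat g_r$ and $\hat g_r^\varphi$ have uniformly bounded coefficients. Also $\sum_nh_n\le1+\log(1/\rho)$. The discrete Grönwall inequality gives $\|\hat u_n\|\le R-1$ for some $R$ depending only on the parameters.

Apply (D.3) with this $R$. As long as $\|u_n\|\le R$,

$$\|u_{n+1}-\hat u_{n+1}\|\le(1+Ch_n)\|u_n-\hat u_n\|+Ch_n\eta^{\theta'}.$$

For small $\eta_0$, induction gives $\|u_n-\hat u_n\|\le C\eta^{\theta'}\le1$ at every step. This proves the upper bound. ∎

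### D.2 The exponent cannot be increased

Let $\kappa<1$, $d=1$ and $w=0$, and take the schedule $(1,\rho,0)$. For large $\xi$, let the data density be proportional to

$$\big(1+\tfrac12\sin\xi x\big)\exp\big(-(\kappa^{-1}-1)x^2/2\big).$$

Put $v_r=(\kappa^{-1}-1+r^{-2})^{-1}$ and $c_r=\frac12e^{-v_r\xi^2/2}$. Then $v_1=\kappa$ and $v_\rho=\kappa\theta$. Gaussian integration gives

$$g_r(x)=\mu+\frac{v_rc_r\xi\cos\xi\mu}{1+c_r\sin\xi\mu},\qquad\mu=\frac{v_rx}{r^2}.$$

At $y=0$, we have $d_0=\kappa c_1\xi\to0$ and $J=\kappa(1-\kappa c_1^2\xi^2)\le\kappa$. Differentiating twice shows that the smoothness hypothesis holds with $\eta=C\xi^3c_1$.

Both $|u_1|$ and $|\hat u_2|$ are at most $|d_0|$. Since $\theta<1$, we have $c_1=o(c_\rho)$, and also $\xi u_1\to0$. Therefore

$$u_2-\hat u_2=g_\rho(u_1)-\hat u_2=(1+o(1))\,\kappa\theta\,c_\rho\,\xi=\eta^{\theta+o(1)} .$$

The Gaussian law (C.2) satisfies the same hypotheses, has the same $m$ and $J$, and outputs $\hat u_2$. Every prediction from these data thus errs by at least $\eta^{\theta+o(1)}$ on one of the two laws. ∎
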